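# Upper Bounds for KL-divergence Based on Conditional Variances, with a Conditional Central Limit Theorem for Randomly Weighted Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the expected KL-divergence between a random projection of a square-integrable vector and a Gaussian law by the expected logarithmic decrease of a conditional variance. For uniformly distributed directions, the constant is optimal in every dimension $n\ge2$. The bound telescopes, and gives an entropic conditional central limit theorem that needs no independence among the coordinates. Suppose that a vector with variance $v$ per coordinate is observed through normalized sums with independent Gaussian weights and Gaussian noise of variance $\sigma^2$. Then the expected divergences from normality of the successive conditional laws add up, over all observations, to at most $\ln(1+v/\sigma^2)$. This is sharp up to a factor 2. For noiseless coordinates in a uniformly random orthonormal basis, the total is at most $\ln(vj)$, where $j$ is the Fisher information per coordinate. We also treat non-Gaussian weights with a bounded Stein kernel, under a fourth moment condition. For uniformly log-concave vectors with Gaussian weights and noise, we show that $O(n)$ conditionally standardized sums are jointly asymptotically normal.

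## 1. Introduction

For probability measures $P\ll Q$, let $\mathrm{KL}(P\|Q)=\int\ln(dP/dQ)\,dP$, and set $\mathrm{KL}(P\|Q)=\infty$ otherwise. By Pinsker's inequality
$$\|P-Q\|_{TV}^2\le 2\,\mathrm{KL}(P\|Q),$$
every upper bound for KL-divergence gives an approximation that is uniform over measurable sets. We write $D(\xi)$ for the divergence of a real random variable $\xi$ from the Gaussian law with the same mean and variance. The quantities $D(\xi|\mathcal G)$, $h(\xi|\mathcal G)$ and $J(\xi|\mathcal G)$ are this divergence, the differential entropy and the Fisher information of the conditional law $\mathcal L(\xi|\mathcal G)$. They are random variables.

Several kinds of upper bounds are known. The reverse Pinsker inequalities of Sason [1] and Binette [2] assume bounds on the likelihood ratio. Ledoux, Nourdin and Peccati [3] use a Stein kernel together with Fisher information. Yao and Liu [4] use integral norms of the difference of the densities. Combining their bound with a local limit theorem, they prove that
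$$\mathbb E\,D\Big(n^{-1/2}\sum_{i=1}^nX_i\,\Big|\,Y_1,\dots,Y_n\Big)=O\big(n^{-\frac{1-\alpha}{4+\alpha}+\varepsilon}\big)\tag{1.1}$$
for i.i.d. pairs $(X_i,Y_i)$ with $\mathbb E|X_1|^q<\infty$, $\mathbb EJ^u(X_1|Y_1)<\infty$ and $\alpha=6/q+3/u<1$.

In (1.1) the summands stay independent after conditioning. In compression and regression, one also conditions on earlier linear measurements of the same vector. This destroys independence, and little is then known about the conditional law. We therefore look for a bound that holds for every law with finite variance.

Let $X\in\mathbb R^n$, $n\ge2$, be square-integrable and not constant. Let $A$ be independent of $X$ and uniform on the unit sphere, and put $S=\langle A,X\rangle$. Denote the variance per free dimension, before and after the observation, by
$$V_0=\frac{\operatorname{tr}\operatorname{Cov}(X)}{n},\qquad V_1=\frac{\operatorname{tr}\operatorname{Cov}(X|A,S)}{n-1}.$$
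We prove that
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(S|A)\,\big\|\,\mathcal N(\langle A,\mathbb EX\rangle,V_0)\big)\le \mathbb E\ln\frac{V_0}{V_1}.\tag{1.2}$$

The right side telescopes under repeated conditioning. For noisy sums with Gaussian weights, the same mechanism bounds the total expected divergence from normality, over infinitely many observations, by $\ln(1+v/\sigma^2)$. The closest earlier result that we know is due to Reeves and Pfister [5]. For i.i.d. coordinates with a finite fourth moment, it bounds the total over the first $\delta n$ observations by $O(n^r)$ for some $r\in(0,1)$. Our bound does not depend on $n$ or on the number of observations, and it needs neither independence nor a fourth moment.

The paper is organized as follows. Section 2 proves the general bound, Theorem 2.1, followed by (1.2) and a refinement for Gaussian weights. Section 3 contains the conditional central limit theorems. The main ones are Theorem 3.1 for Gaussian weights and Theorem 3.2 for random orthonormal bases. Theorem 3.3 treats non-Gaussian weights, and Theorem 3.4 gives joint convergence for uniformly log-concave vectors. Two computations are placed in the appendices.

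## 2. Upper Bounds for KL-divergence

We denote the standard normal density and distribution function by $\phi$ and $\Phi$, and the density of $\mathcal N(0,s)$ by $\phi_s$.

### 2.1. The General Case

**Definition 2.1.** A centered, square-integrable random vector $A\in\mathbb R^n$ has a *bounded Stein kernel* $\tau$ if $\tau$ is a bounded measurable map into the positive semidefinite matrices and
$$\mathbb E[Af(A)]=\mathbb E[\tau(A)\nabla f(A)]\tag{2.1}$$
for every $C^1$ function $f$ with bounded gradient.

Integration by parts gives three standard examples.

1. If $A\sim\mathcal N(0,\Sigma)$, then $\tau=\Sigma$.
2. If $A$ is uniform on the unit sphere and $n\ge2$, then $\tau(A)=(I-AA^{T})/(n-1)$.
3. If $A=n^{-1/2}(\xi_1,\dots,\xi_n)$, where the $\xi_i$ are i.i.d. with a bounded Stein kernel $t$, then $\tau(A)=n^{-1}\operatorname{diag}(t(\xi_i))$. For the uniform law on $[-\sqrt3,\sqrt3]$, one has $t(y)=(3-y^2)/2$ on that interval.

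Let $A$ have covariance $\Sigma$ and a bounded Stein kernel $\tau$. Let $\mathbb E|X|^2<\infty$ and $W\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. Assume that $A,X,W$ are independent, and define
$$S=\langle A,X\rangle+W,\qquad s=\sigma^2+\operatorname{tr}\big(\Sigma\operatorname{Cov}(X)\big),\qquad \hat s=\sigma^2+\operatorname{tr}\big(\tau(A)\operatorname{Cov}(X|A,S)\big).$$
When $\sigma>0$, we also put
$$F(a,z)=\mathbb E\,\Phi\Big(\frac{z-\langle a,X\rangle}{\sigma}\Big),\qquad p=\partial_zF,\qquad \mu(a,z)=\frac{\mathbb E[X\phi_{\sigma^2}(z-\langle a,X\rangle)]}{p(a,z)}.$$
Thus $p(a,\cdot)$ is the conditional density of $S$ given $A=a$, and $\mu(A,S)=\mathbb E[X|A,S]$. The variable $U=F(A,S)$ is uniform on $(0,1)$ and independent of $A$.

The key step is an exact identity for test functions of $U$.

**Lemma 2.1.** *If $\sigma>0$, then for every $\psi\in C^1[0,1]$,*
$$\mathbb E[S\psi(U)]=\mathbb E[\hat s\,p(A,S)\,\psi'(U)].\tag{2.2}$$

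**Proof:** Differentiation under the expectation gives $\nabla_aF=-p\mu$. For fixed $x$ and $w$, let $f(a)=\psi(F(a,\langle a,x\rangle+w))$. With $F,p,\mu$ evaluated at $(a,\langle a,x\rangle+w)$, we have
$$\nabla f=\psi'(F)\,p\,(x-\mu),\qquad |\nabla f|\le\|\psi'\|_\infty\frac{|x|+\mathbb E|X|}{\sigma}.\tag{2.3}$$
Apply (2.1) to $f$, take the inner product with $x$, and integrate over the law of $(X,W)$. The bound in (2.3) justifies Fubini's theorem, so
$$\begin{aligned}
\mathbb E[\langle A,X\rangle\psi(U)]&=\mathbb E\big[\psi'(U)\,p(A,S)\,\langle X,\tau(A)(X-\mu(A,S))\rangle\big]\\
&=\mathbb E\big[\psi'(U)\,p(A,S)\operatorname{tr}\big(\tau(A)\operatorname{Cov}(X|A,S)\big)\big].
\end{aligned}$$
The last step is conditioning on $(A,S)$. Gaussian integration by parts in $W$ gives $\mathbb E[W\psi(U)]=\sigma^2\,\mathbb E[\psi'(U)p(A,S)]$. Adding the two identities proves (2.2). ∎

**Theorem 2.1.** *For every $\sigma\ge0$ such that $s>0$,*
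$$\mathbb E\,\mathrm{KL}\big(\mathcal L(S|A)\,\big\|\,\mathcal N(\langle A,\mathbb EX\rangle,s)\big)\le\ln s-\mathbb E\ln\hat s.\tag{2.4}$$

**Proof:** After a translation we may assume $\mathbb EX=0$, so that $\mathbb ES^2=s$.

Suppose first that $\sigma>0$, and let $G=\Phi^{-1}(U)\sim\mathcal N(0,1)$. For $R>0$ define
$$\psi_R(u)=\int_{1/2}^u\min\Big\{R,\frac1{\phi(\Phi^{-1}(t))}\Big\}\,dt.\tag{2.5}$$
Then $\psi_R\in C^1[0,1]$ and $|\psi_R|\le|\Phi^{-1}|$. The Cauchy–Schwarz inequality gives $\mathbb E[S\psi_R(U)]\le\sqrt s$. By (2.2) and monotone convergence,
$$\mathbb E\Big[\frac{\hat s\,p(A,S)}{\phi(G)}\Big]\le\sqrt s.$$
Jensen's inequality now yields
$$\mathbb E\ln\hat s+\mathbb E\ln p(A,S)+\tfrac12\ln(2\pi e)\le\tfrac12\ln s.\tag{2.6}$$
All terms are finite, because $\hat s\ge\sigma^2$ is integrable, $p$ is bounded and $\mathbb ES^2<\infty$. The left side of (2.4) equals $\mathbb E\ln p(A,S)+\frac12\ln(2\pi es)$. Hence (2.6) is (2.4).

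Now let $\sigma=0$. Put $S_\varepsilon=S+\varepsilon W'$ with an independent standard normal $W'$, and let $\hat s_\varepsilon$ be the corresponding variable. The law of total covariance gives
$$\operatorname{Cov}(X|A,S_\varepsilon)\succeq\mathbb E[\operatorname{Cov}(X|A,S,W')\,|\,A,S_\varepsilon]=\mathbb E[\operatorname{Cov}(X|A,S)\,|\,A,S_\varepsilon].$$
Therefore $\hat s_\varepsilon\ge\mathbb E[\hat s|A,S_\varepsilon]$, and $\mathbb E\ln\hat s_\varepsilon\ge\mathbb E\ln\hat s$. By the first case,
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(S_\varepsilon|A)\,\|\,\mathcal N(0,s+\varepsilon^2)\big)\le\ln(s+\varepsilon^2)-\mathbb E\ln\hat s.$$
KL-divergence is jointly lower semicontinuous under weak convergence. Letting $\varepsilon\to0$ and using Fatou's lemma proves (2.4). ∎

**Remark 2.1.** Expressing entropy through the monotone map to a Gaussian variable, and then using concavity of the logarithm, is a known device; see Talagrand [6] and Rioul [7]. The additional ingredient here is (2.3). The dependence of $F$ on the weights contributes exactly the term $-\mu$, which turns a second moment into a conditional covariance. A classical geometric relative is Dupin's theorem on floating bodies, which expresses the radii of curvature of the surface of buoyancy through the inertia of the waterline section.

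### 2.2. Two Special Cases

We first take uniformly distributed directions.

**Corollary 2.1.** *Inequality (1.2) holds for every nonconstant, square-integrable $X\in\mathbb R^n$, $n\ge2$. For each $n\ge2$, it fails for some $X$ if its right side is multiplied by a constant smaller than 1.*

**Proof:** Apply Theorem 2.1 with $\sigma=0$ and the second example. Then $s=V_0$. Since $\operatorname{Cov}(X|A,S)A=0$, we also have $\hat s=V_1$. Optimality is proved in Appendix A. ∎

The variance $s$ in (2.4) does not depend on $A$. For Gaussian weights we also have a bound that compares $S$ with the Gaussian law having its exact conditional variance.

**Theorem 2.2.** *Let $A\sim\mathcal N(0,I_n)$, $\sigma=1$, $\mathbb EX=0$ and $\Gamma=\operatorname{Cov}(X)$. Then*
$$\mathbb E\,D(S|A)\le\mathbb E\Big|\mu(A,S)-\frac{S\,\Gamma A}{s}\Big|^2+\frac12\,\mathbb E(\hat s-s)^2.\tag{2.7}$$

**Proof:** Define
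$$w(a)=\sqrt{1+\langle a,\Gamma a\rangle},\qquad \ell(a)=1+\operatorname{tr}\Gamma-\frac{|\Gamma a|^2}{w(a)^2},\qquad H(a)=\mathbb E[S\psi_R(U)|A=a].$$
Given $A=a$, the variance of $S$ is $w(a)^2$, so $H\le w$. Also, $\ell(a)-1$ is the mean square error of the best linear predictor of $X$ from $S$, so $\ell\ge1$. By (2.3),
$$\nabla H(a)=\mathbb E[X\psi_R(U)|A=a]+\mathbb E[S\psi_R'(U)\,p\,(X-\mu)|A=a].$$
The second term vanishes after conditioning on $S$.

Repeat the proof of Lemma 2.1 with the extra factor $w(A)$. This is allowed for Gaussian $A$, since $w$ is Lipschitz. We obtain
$$\mathbb E[wH]=\mathbb E[w\,\hat s\,p\,\psi_R'(U)]+\mathbb E\langle\nabla w,\nabla H\rangle.$$
Direct differentiation gives $w-\langle a,\nabla w\rangle+\operatorname{tr}\nabla^2w=\ell/w$. A second Gaussian integration by parts therefore yields
$$\mathbb E[w\,\hat s\,p\,\psi_R'(U)]=\mathbb E[H\ell/w]\le\mathbb E\ell.$$
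Let $R\to\infty$ and apply Jensen's inequality as in (2.6). Since $\mathbb ED(S|A)=\mathbb E\ln(wp)+\frac12\ln(2\pi e)$, we get
$$\mathbb ED(S|A)\le\ln\mathbb E\ell-\mathbb E\ln\hat s\le(\mathbb E\ell-\mathbb E\hat s)+\tfrac12\operatorname{Var}(\hat s).$$
The last step uses $\hat s\ge1$ and $\mathbb E\ell\ge\mathbb E\hat s$. Finally,
$$\mathbb E\ell-\mathbb E\hat s\le\mathbb E|X-S\Gamma A/s|^2-\mathbb E|X-\mu|^2=\mathbb E|\mu-S\Gamma A/s|^2,$$
and $\operatorname{Var}(\hat s)\le\mathbb E(\hat s-s)^2$. ∎

## 3. Conditional Central Limit Theorem

Holst [8] studied a sum conditioned on another sum. Ma, Yao, Yuan and Zhang [9] proved an entropic conditional central limit theorem (CCLT) for i.i.d. pairs, and Ye, Yao, Yuan and Wang [10] found a finite-entropy criterion for it. The paper [9] also treats conditioning on earlier outputs of the Hadamard transform. For i.i.d. inputs with a Gaussian component, it obtains Gaussian limits along almost every polarization path.

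For random weights, Sudakov [11] and Diaconis and Freedman [12] showed that independence can be replaced by concentration of the norm and weak correlations. Klartag [13] treated log-concave vectors. Reeves [14] gave bounds in KL-divergence for noisy Gaussian projections, in terms of the norm of the vector and its inner product with an independent copy. Reeves and Pfister [5] applied such bounds to successive conditional laws in their proof of the replica formula for compressed sensing. The idea of controlling typical conditioning steps by a monotone quantity appears there and in the pinning lemma of Montanari [15].

We use the following setting. Let $X\in\mathbb R^n$ satisfy $\mathbb E|X|^2<\infty$, and let $Y$ be arbitrary side information with values in a standard Borel space. The weights $(A_k)$, the i.i.d. noises $W_k\sim\mathcal N(0,\sigma^2)$ and the pair $(X,Y)$ are mutually independent. Put
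$$S_k=\langle A_k,X\rangle+W_k.$$
Let $\mathcal F_k$ be generated by $Y,A_1,S_1,\dots,A_k,S_k$, and let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and $A_k$. Except in Section 3.2, we define
$$V_k=\frac1n\operatorname{tr}\operatorname{Cov}(X|\mathcal F_k),\qquad v=\mathbb EV_0.$$
The quantity to be estimated is
$$\Delta_k=\mathbb E\,\mathrm{KL}\big(\mathcal L(S_k|\mathcal G_k)\,\big\|\,\mathcal N(\mathbb E[S_k|\mathcal G_k],\,\sigma^2+V_{k-1})\big)\ \ge\ \mathbb E\,D(S_k|\mathcal G_k).$$
In every case below, $\mathbb E[\operatorname{Var}(S_k|\mathcal G_k)|\mathcal F_{k-1}]=\sigma^2+V_{k-1}$. Hence
$$\Delta_k=\tfrac12\mathbb E\ln\big(2\pi e(\sigma^2+V_{k-1})\big)-\mathbb E\,h(S_k|\mathcal G_k).\tag{3.1}$$

The sum of the $\Delta_k$ is itself a divergence. Let $\mathcal A$ be generated by $Y$ and all the weights, and let
$$Z_k=\frac{S_k-\mathbb E[S_k|\mathcal G_k]}{\sqrt{\sigma^2+V_{k-1}}}.$$
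Given $\mathcal A$, the map $(S_k)\mapsto(Z_k)$ is a triangular bijection. Given $\mathcal G_k$, the later weights are independent of $S_k$. The chain rule therefore gives
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_1,\dots,Z_m|\mathcal A)\,\big\|\,\mathcal N(0,I_m)\big)=\sum_{k=1}^m\Delta_k.\tag{3.2}$$

### 3.1. Gaussian Weights

**Theorem 3.1.** *Let the $A_k$ be i.i.d. $\mathcal N(0,I_n/n)$ and let $\sigma>0$. Then for every $k\ge1$,*
$$\frac1{8n}\,\mathbb E\Big[\Big(\frac{V_{k-1}}{\sigma^2+V_{k-1}}\Big)^2\Big]\le\Delta_k\le\mathbb E\ln\frac{\sigma^2+V_{k-1}}{\sigma^2+V_k}.\tag{3.3}$$
*Consequently,*
$$\sum_{k=1}^\infty\mathbb E\,D(S_k|\mathcal G_k)\le\sum_{k=1}^\infty\Delta_k\le\ln\Big(1+\frac v{\sigma^2}\Big).\tag{3.4}$$

**Proof:** Apply Theorem 2.1 to the conditional law of $X$ given $\mathcal F_{k-1}$. Here $\tau=I_n/n$, so $s=\sigma^2+V_{k-1}$ and $\hat s=\sigma^2+V_k$. This gives the upper bound in (3.3). Summing it, and using $V_m\ge0$ and Jensen's inequality, gives (3.4).

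For the lower bound, condition on $\mathcal F_{k-1}$ and assume $V_{k-1}>0$. Let $\lambda_i$ be the eigenvalues of $\operatorname{Cov}(X|\mathcal F_{k-1})/(ns)$, so that $\sum_i\lambda_i=V_{k-1}/s<1$. Then
$$\operatorname{Var}(S_k|\mathcal G_k)=s(1+\eta),\qquad\eta=\sum_i\lambda_i(G_i^2-1),$$
with independent standard normal $G_i$. By (3.1) and the maximum entropy property of Gaussian laws, the conditional expected divergence is at least $-\frac12\mathbb E\ln(1+\eta)$.

We have $\mathbb E\eta=0$, $\mathbb E\eta^2=2\sum\lambda_i^2$ and $\mathbb E\eta^3=8\sum\lambda_i^3\le4\mathbb E\eta^2$. For $x>-1$,
$$x-\ln(1+x)\ge\frac{3x^2}{6+4x},$$
because the difference vanishes at $0$ and its derivative has the sign of $x^3$. The Cauchy–Schwarz inequality gives
$$-\frac12\mathbb E\ln(1+\eta)\ge\frac32\cdot\frac{(\mathbb E\eta^2)^2}{6\mathbb E\eta^2+4\mathbb E\eta^3}\ge\frac3{22}\sum_i\lambda_i^2\ge\frac1{8n}\Big(\frac{V_{k-1}}s\Big)^2.$$
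Averaging over $\mathcal F_{k-1}$ completes the proof. ∎

**Remark 3.1.** At most $\varepsilon^{-1}\ln(1+v/\sigma^2)$ indices have $\Delta_k>\varepsilon$, whatever the dimension and the law of $X$. For fixed $v,\sigma,\delta$, the average of $\Delta_k$ over $k\le\delta n$ is $O(1/n)$. By (3.3), this order is exact whenever $V_k$ stays bounded below on that range with probability bounded below.

**Remark 3.2.** For every value of $v/\sigma^2$, (3.4) is sharp up to a factor 2, and exceptional indices can occur. Take $Y$ constant and $X=\sqrt{v/\varepsilon}\,\beta G$, where $\beta\sim\mathrm{Bernoulli}(\varepsilon)$ and $G\sim\mathcal N(0,I_n)$ are independent. With $\mathsf H$ denoting Shannon entropy,
$$0\le\mathbb Eh(S_1|A_1)-\tfrac12\ln(2\pi e\sigma^2)\le\mathsf H(\beta)+\frac\varepsilon2\ln\Big(1+\frac v{\varepsilon\sigma^2}\Big).$$
As $\varepsilon\to0$, it follows that $\mathbb ED(S_1|A_1)\to\frac12\mathbb E\ln(1+v|A_1|^2/\sigma^2)$. This tends to $\frac12\ln(1+v/\sigma^2)$ as $n\to\infty$.

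The theorem also determines the mutual information from the conditional variances, up to a bounded error.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, for every $m$,*
$$0\le\frac12\sum_{k=0}^{m-1}\mathbb E\ln\Big(1+\frac{V_k}{\sigma^2}\Big)-I(X;S_1,\dots,S_m|\mathcal A)\le\ln\Big(1+\frac v{\sigma^2}\Big).$$

**Proof:** The mutual information equals $\sum_{k\le m}\big[\mathbb Eh(S_k|\mathcal G_k)-\frac12\ln(2\pi e\sigma^2)\big]$. By (3.1), the middle expression is $\sum_{k\le m}\Delta_k$. ∎

The corresponding relation in [5] has error $O(n^r)$, for i.i.d. coordinates and $m=O(n)$. It has $\mathbb EV_k$ in place of $V_k$. That replacement requires concentration of $V_k$, which can fail in our generality.

### 3.2. Random Orthonormal Bases

Let $\sigma=0$, and let $A_1,\dots,A_n$ be the rows of a Haar-distributed orthogonal matrix. In this subsection only,
$$V_k=\frac1{n-k}\operatorname{tr}\operatorname{Cov}(X|\mathcal F_k),\qquad0\le k<n.$$
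As before, $v=\mathbb EV_0$. Suppose that $X$ has a conditional density $q(\cdot|Y)$, and define
$$d=\frac12\mathbb E\ln(2\pi eV_0)-\frac1n\mathbb Eh(X|Y),\qquad j=\frac4n\,\mathbb E\int\big|\nabla\sqrt{q(x|Y)}\big|^2dx.$$
Thus $d$ is the expected divergence per coordinate from the closest Gaussian law with scalar covariance, and $j$ is the Fisher information per coordinate. The gradient is understood in the weak sense.

**Theorem 3.2.** *If $d<\infty$, then for $1\le m<n$,*
$$\sum_{k=1}^m\Delta_k\le\mathbb E\ln\frac{V_0}{V_m}\le\frac{2d}{1-m/n}.\tag{3.5}$$
*If $j<\infty$, then*
$$\sum_{k=1}^n\Delta_k\le\ln(vj).\tag{3.6}$$

**Proof:** By orthogonal invariance and the chain rule for entropy,
$$\mathbb Eh(X|Y)=\mathbb Eh(S_1,\dots,S_m|\mathcal A)+\mathbb Eh(S_{m+1},\dots,S_n|\mathcal A,\mathcal F_m).$$
Subadditivity, the Gaussian maximum entropy bound and Jensen's inequality show that the first term is at most $\frac m2\mathbb E\ln(2\pi eV_0)$. The second is at most $\frac{n-m}2\mathbb E\ln(2\pi eV_m)$. This proves the second inequality in (3.5). It also shows that every $\ln V_m$ is integrable.

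Let $k<n$. Given $\mathcal F_{k-1}$, the vector $X-\mathbb E[X|\mathcal F_{k-1}]$ lies in the orthogonal complement of $A_1,\dots,A_{k-1}$. This subspace has dimension $n-k+1\ge2$. The vector $A_k$ is conditionally uniform on its unit sphere and conditionally independent of $X$. Corollary 2.1 gives $\Delta_k\le\mathbb E\ln(V_{k-1}/V_k)$. Summation proves (3.5).

Now assume $j<\infty$. Stam's inequality [16] states that $h(\xi)\ge\frac r2\ln(2\pi er/J(\xi))$ for a square-integrable $\xi\in\mathbb R^r$. In particular, $d<\infty$. The conditional law of $S_n$ given $\mathcal G_n$ is the normalized restriction of $q(\cdot|Y)$ to a line in direction $A_n$. Hence
$$\mathbb EJ(S_n|\mathcal G_n)=4\,\mathbb E\int\big\langle A_n,\nabla\sqrt{q(x|Y)}\big\rangle^2dx=j.$$
By (3.1), Stam's inequality on the line and Jensen's inequality,
$$0\le\Delta_n\le\tfrac12\mathbb E\ln(jV_{n-1})\le\mathbb E\ln(jV_{n-1}).$$
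Adding $\sum_{k<n}\Delta_k\le\mathbb E\ln(V_0/V_{n-1})$ gives a total of at most $\mathbb E\ln(jV_0)\le\ln(vj)$. ∎

For the i.i.d. pairs considered in [4], (3.6) takes the following form.

**Corollary 3.2.** *Let $(X_i,Y_i)$ be i.i.d. with $\mathbb EX_1^2<\infty$ and $\mathbb EJ(X_1|Y_1)<\infty$. Put $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$. In a Haar-distributed orthonormal basis,*
$$\frac1n\sum_{k=1}^n\mathbb E\,D(S_k|\mathcal G_k)\le\frac{\ln\big(\mathbb E\operatorname{Var}(X_1|Y_1)\cdot\mathbb EJ(X_1|Y_1)\big)}n.$$

**Remark 3.3.** For i.i.d. coordinates without side information, $(S_1,\dots,S_n)$ has divergence at least $nD(X_1)$ from every Gaussian law, in every basis. By (3.2) and (3.6), conditional centering and scaling in a random basis leave only a bounded amount of this divergence.

The randomness of the weights is needed for Theorem 3.2. In any prescribed basis, a vector with i.i.d. non-Gaussian coordinates has $\sum_k\Delta_k=nD(X_1)$. Our results do not imply (1.1), which concerns equal weights.

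### 3.3. Non-Gaussian Weights

The average rate $1/n$ does not depend on rotation invariance. We normalize the noise to $\sigma=1$.

**Theorem 3.3.** *Let $\sigma=1$ and $A_k=n^{-1/2}(\xi_{k1},\dots,\xi_{kn})$. Assume that the $\xi_{ki}$ are i.i.d. with mean 0, variance 1 and a Stein kernel $0\le t\le L$. Let $X$ be any vector with $B=n^{-1}\sum_i\mathbb EX_i^4<\infty$. Then for every $m$,*
$$\sum_{k=1}^m\Delta_k\le Lv+10L^2B+2LB\,\frac mn.$$

**Proof:** Write $t_{ki}=t(\xi_{ki})$. By (2.1), $\mathbb Et_{ki}=1$, so $L\ge1$ and $\operatorname{Var}(t_{ki})\le L$. Put
$$c_{ki}=\operatorname{Var}(X_i|\mathcal F_k),\qquad d_{ki}=c_{ki}-c_{k-1,i},\qquad Q_k=\frac1n\sum_id_{ki}^2,$$
$$e_k'=\frac1n\sum_i(t_{ki}-1)c_{k-1,i},\qquad e_k''=\frac1n\sum_i(t_{ki}-1)d_{ki},\qquad e_k=e_k'+e_k''.$$
Theorem 2.1 gives
$$\Delta_k\le\mathbb E\ln(1+V_{k-1})-\mathbb E\ln(1+V_k+e_k).$$
Both $V_k$ and $V_k+e_k$ are nonnegative, and $(V_k-V_{k-1})^2\le Q_k$. Taylor's formula therefore yields
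$$\ln\frac{1+V_k}{1+V_k+e_k}\le-\frac{e_k}{1+V_k}+\frac{e_k^2}2\le-\frac{e_k}{1+V_{k-1}}+e_k^2+\frac{Q_k}2.$$

We estimate the three terms. Since $\mathbb E[e_k'|\mathcal F_{k-1}]=0$ and $\mathbb E[d_{ki}|\mathcal G_k]\le0$,
$$-\mathbb E\frac{e_k}{1+V_{k-1}}\le(L-1)\,\mathbb E(V_{k-1}-V_k).$$
Independence of the $t_{ki}$, the bound $\mathbb Ec_{ki}^2\le\mathbb EX_i^4$ and the Cauchy–Schwarz inequality give
$$\mathbb Ee_k^2\le2LB/n+2L^2\,\mathbb EQ_k.$$
Finally, $c_{ki}=\mathbb E[X_i^2|\mathcal F_k]-\mathbb E[X_i|\mathcal F_k]^2$ is a difference of two nonnegative submartingales, each with second moments at most $\mathbb EX_i^4$. Any such submartingale satisfies $\mathbb E(y_k-y_{k-1})^2\le\mathbb Ey_k^2-\mathbb Ey_{k-1}^2$. Hence $\sum_k\mathbb EQ_k\le4B$.

Summing over $k\le m$ gives
$$\sum_{k=1}^m\Delta_k\le\ln(1+v)+(L-1)v+(8L^2+2)B+2LB\,\frac mn,$$
which implies the claim. ∎

### 3.4. Joint Convergence

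By Remark 3.2, the total divergence need not tend to zero. It does so for uniformly log-concave vectors when the exact conditional variances are used. Let
$$\tilde Z_k=\frac{S_k-\mathbb E[S_k|\mathcal G_k]}{\sqrt{\operatorname{Var}(S_k|\mathcal G_k)}}.$$

**Theorem 3.4.** *In the setting of Theorem 3.1, suppose that $X$ has a conditional density $q(\cdot|Y)$ such that $q(x|Y)e^{|x|^2/(2\kappa)}$ is almost surely log-concave in $x$, for some $\kappa>0$. Then there is a constant $C$, depending only on $\kappa/\sigma^2$, such that for all $k$ and $m$,*
$$\mathbb E\,D(S_k|\mathcal G_k)\le Cn^{-11/10},\qquad \mathbb E\,\mathrm{KL}\big(\mathcal L(\tilde Z_1,\dots,\tilde Z_m|\mathcal A)\,\big\|\,\mathcal N(0,I_m)\big)\le Cmn^{-11/10}.$$
*In particular, for fixed $\kappa/\sigma^2$ and $m=O(n)$, the joint divergence tends to zero.*

**Proof:** Scale so that $\sigma=1$. The likelihood of $S_1,\dots,S_{k-1}$ is log-concave in $x$, so $\mathcal L(X|\mathcal F_{k-1})$ satisfies the same assumption as $q(\cdot|Y)$. Apply Theorem 2.2 conditionally, to the vector $(X-\mathbb E[X|\mathcal F_{k-1}])/\sqrt n$ and the weights $\sqrt nA_k$. Lemma B.1 bounds the right side of (2.7) by $Cn^{-11/10}$. The joint bound follows from the chain rule, as in (3.2). ∎

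We do not claim that the exponent $11/10$ is optimal. Joint convergence only requires it to exceed 1.

## Appendix A. Optimality of the constant in Corollary 2.1

Let $H_r$ be the monic Hermite polynomial of even degree $r\ge4$. With $A$ uniform on the unit sphere and $A^{(1)}$ its first coordinate, define
$$Q(x)=\frac{\mathbb EH_r(\langle A,x\rangle)}{\mathbb E(A^{(1)})^r}.$$
This is a radial polynomial with leading term $|x|^r$, so it is bounded below. For $G\sim\mathcal N(0,I_n)$ and a unit vector $a$, we have $\mathbb E[H_r(\langle a,G\rangle)|G_1]=a_1^rH_r(G_1)$. Hence $\mathbb E[Q(G)|G_1]=H_r(G_1)$.

For small $\varepsilon>0$, let $X$ have density $1+\varepsilon Q$ with respect to $\mathcal N(0,I_n)$. Every one-dimensional marginal then has density $p=\phi\,(1+\varepsilon H_r)$, and $V_0=1$. By symmetry, $V_1=t(S)$ with $t(z)=\mathbb E[X_2^2|X_1=z]$.

Invariance under rotations of the first two coordinates gives $\mathbb E[X_1g(X_1)]=\mathbb E[X_2^2g'(X_1)]$ for smooth, compactly supported $g$. Thus
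$$t(z)p(z)=\int_z^\infty up(u)\,du=\phi(z)\big(1+\varepsilon H_r(z)+\varepsilon rH_{r-2}(z)\big).$$
The two sides of (1.2) are therefore
$$\mathrm{KL}(p\|\phi)=\tfrac12\varepsilon^2r!+o(\varepsilon^2),\qquad \mathrm{KL}(p\|tp)=\tfrac12\varepsilon^2r^2(r-2)!+o(\varepsilon^2).$$
These expansions follow by dominated convergence. Indeed, $0\le x\ln(x/y)-x+y\le(x-y)^2/y$, and the polynomial factors exceed $1/2$ for small $\varepsilon$. The ratio of the two sides tends to $(r-1)/r$ as $\varepsilon\to0$. Since $r$ can be arbitrarily large, the constant 1 is optimal. ∎

## Appendix B. An estimate for uniformly log-concave vectors

The proof below uses two independent copies of the vector, in the manner of Diaconis and Freedman [12] and Hall and Li [17].

**Lemma B.1.** *In the setting of Theorem 2.2, suppose that $X$ has a density $q$ such that $q(x)e^{n|x|^2/(2\kappa)}$ is log-concave. Then the right side of (2.7) is at most $C(\kappa)\,n^{-11/10}$.*

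**Proof:** Put $\omega=n^{-1/2}$. Constants denoted by $C$ depend only on $\kappa$. By the Bakry–Émery theorem and Herbst's argument [18], every 1-Lipschitz $f$ satisfies
$$\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}\le e^{\kappa\omega^2\lambda^2/2},\qquad\lambda\in\mathbb R.\tag{B.1}$$
In particular, $\Gamma\preceq\kappa\omega^2I_n$ and $M:=\operatorname{tr}\Gamma=s-1\le\kappa$.

Let $X'$ be an independent copy of $X$, and put
$$\rho=\langle X,X'\rangle,\qquad\eta=|X|^2-M,\qquad\eta'=|X'|^2-M.$$
Applying (B.1) to linear functions and to the norm gives $\|\rho\|_4+\|\eta\|_4\le C\omega$. Since $S$ is $\mathcal N(0,1+|X|^2)$ given $X$, it also gives $\mathbb ES^8\le C$.

Define
$$b(a,z)=\mathbb E[\eta|A=a,S=z],\qquad\Xi(a,z)=|\mu(a,z)-z\Gamma a/s|^2+b(a,z)^2.$$
We have $\hat s-s=b-|\mu|^2$. So the right side of (2.7) is at most $\mathbb E\Xi+\mathbb E|\mu|^4$, with both functions evaluated at $(A,S)$.

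*Step 1: a second moment bound.* By the Cauchy–Schwarz inequality,
$$\mathbb E\int(1+z^2)\sqrt{p(A,z)}\,dz\le\big(\pi\,\mathbb E(1+S^2)^3\big)^{1/2}\le C.\tag{B.2}$$
The conditional law of $X$ given $(A,S)$ has density at most $1/p$ with respect to the law of $X$. The entropy inequality and (B.1) then give $|\mu|^2\le2\kappa\omega^2\ln(1/p)$. Since $p\le1$, we have $p\ln^2p\le C\sqrt p$. Thus $\mathbb E|\mu|^4\le C\omega^4$ by (B.2). Also $\mathbb Eb^4\le\mathbb E\eta^4$ and $|\Gamma A|\le\kappa\omega^2|A|$. Therefore
$$\mathbb E\,\Xi(A,S)^2\le C\omega^4.\tag{B.3}$$

*Step 2: a bound for fixed $z$.* Let
$$g(t)=\phi(z-t)-\phi_s(z)(1+zt/s).$$
The first three derivatives of $g$ are bounded uniformly in $z$. Both $g$ and $g'$ have mean zero under $\mathcal N(0,M)$. By the heat equation, their means under $\mathcal N(0,|X|^2)$ are at most $C|\eta|$ in absolute value.

For a centered Gaussian pair $(\zeta,\zeta')$ with fixed variances, the derivative of $\mathbb E[g(\zeta)g(\zeta')]$ in the covariance is $\mathbb E[g'(\zeta)g'(\zeta')]$. Put $\Lambda=\mathbb E[g(\langle A,X\rangle)g(\langle A,X'\rangle)\,|\,X,X']$. Taylor's formula in the covariance $\rho$ gives
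$$|\Lambda|\le C\big(|\eta\eta'|+|\rho\eta|+\rho^2\big),\qquad\|\Lambda\|_2\le C\omega^2.$$

With $p,\mu,b$ evaluated at $(A,z)$, define
$$\begin{aligned}
R_0&=\mathbb E[g(\langle A,X\rangle)|A]=p-\phi_s(z),\\
R_1&=\mathbb E[Xg(\langle A,X\rangle)|A]=p\mu-\phi_s(z)\,z\,\Gamma A/s,\\
R_2&=\mathbb E[\eta g(\langle A,X\rangle)|A]=pb-\phi_s(z)\,z\,\langle A,\mathbb E[\eta X]\rangle/s.
\end{aligned}$$
Then
$$\mathbb ER_0^2=\mathbb E\Lambda\le C\omega^2,\qquad\mathbb E|R_1|^2=\mathbb E[\rho\Lambda]\le C\omega^3,\qquad\mathbb ER_2^2=\mathbb E[\eta\eta'\Lambda]\le C\omega^4.$$
Moreover, $|\mathbb E[\eta X]|^2\le\kappa\omega^2\,\mathbb E\eta^2\le C\omega^4$, so $\mathbb E(pb)^2\le C\omega^4$. Next,
$$p\,(\mu-z\Gamma A/s)=R_1-zR_0\,\Gamma A/s.$$
Since $|R_0|\le1$, we have $\mathbb E[R_0^2|\Gamma A|^2]\le\|R_0\|_2\,\big\||\Gamma A|^2\big\|_2\le C\omega^3$. Hence
$$\mathbb E\big[p(A,z)^2\,\Xi(A,z)\big]\le C\omega^3(1+z^2).\tag{B.4}$$

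*Step 3: interpolation.* We have the factorization
$$p\,\Xi=\Big(\frac{p^2\Xi}{(1+z^2)^2}\Big)^{1/5}\big(p\,\Xi^2\big)^{2/5}\big((1+z^2)\sqrt p\big)^{2/5}.$$
Integrate it over $z$ and the law of $A$. Hölder's inequality, with (B.4), (B.3) and (B.2), gives
$$\mathbb E\,\Xi(A,S)\le C\omega^{3/5}\omega^{8/5}=Cn^{-11/10}.$$
Together with $\mathbb E|\mu|^4\le Cn^{-2}$, this proves the lemma. ∎

## References

[1] I. Sason, On reverse Pinsker inequalities, arXiv:1503.07118.

[2] O. Binette, A note on reverse Pinsker inequalities, *IEEE Trans. Inform. Theory* 65 (2019).

[3] M. Ledoux, I. Nourdin, G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, *Geom. Funct. Anal.* 25 (2015).

[4] L.-Q. Yao, S.-H. Liu, New upper bounds for KL-divergence based on integral norms, arXiv preprint, September 2024.

[5] G. Reeves, H. D. Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, *IEEE Trans. Inform. Theory* 65 (2019).

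[6] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).

[7] O. Rioul, Yet another proof of the entropy power inequality, *IEEE Trans. Inform. Theory* 63 (2017).

[8] L. Holst, Two conditional limit theorems with applications, *Ann. Statist.* 7 (1979).

[9] Z.-M. Ma, L.-Q. Yao, S. Yuan, H.-Z. Zhang, Entropic conditional central limit theorem and Hadamard compression, *Ann. Appl. Probab.* 36 (2026) 2680–2720.

[10] T. Ye, L.-Q. Yao, S. Yuan, G. Wang, A finite-entropy criterion for the entropic conditional central limit theorem, arXiv:2608.30579.

[11] V. N. Sudakov, Typical distributions of linear functionals in finite-dimensional spaces of high dimension, *Soviet Math. Dokl.* 19 (1978).

[12] P. Diaconis, D. Freedman, Asymptotics of graphical projection pursuit, *Ann. Statist.* 12 (1984).

[13] B. Klartag, A central limit theorem for convex sets, *Invent. Math.* 168 (2007).

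[14] G. Reeves, Conditional central limit theorems for Gaussian projections, arXiv:1612.09252.

[15] A. Montanari, Estimating random variables from random sparse observations, *Eur. Trans. Telecommun.* 19 (2008).

[16] A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, *Information and Control* 2 (1959) 101–112.

[17] P. Hall, K.-C. Li, On almost linearity of low dimensional projections from high dimensional data, *Ann. Statist.* 21 (1993).

[18] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
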